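# A uniform linear array of M ≥ 7 sensors generically resolves M − 2 non-coherent sources under fully unknown symmetric Toeplitz coupling

Claude

*Autonomous unpublished manuscript*

Mutual coupling in a uniform linear array of $M$ sensors is commonly modeled by an invertible complex symmetric Toeplitz matrix. Guarantees for blind direction finding in this model assume that the matrix is banded, and they give up at least one source for each unknown coefficient. In this paper, we remove the band assumption. For $M\ge7$ and $K$ non-coherent sources, we prove that the signal subspace determines the directions and, up to scale, the whole coupling matrix for almost all parameters if and only if $2\le K\le M-2$. When $2\le K\le M-3$ and $|2K-M|\ge3$, we give a closed-form algorithm. It is exact, for almost all directions, for every such matrix that is neither circulant nor skew-circulant. If instead the inverse of the coupling matrix is symmetric Toeplitz, $K\ge2$ sources are generically identifiable exactly when $K\le 2(M-1)/3$.

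**Key words:** Direction-of-arrival estimation, mutual coupling, self-calibration, identifiability, displacement rank.

## INTRODUCTION

Direction-of-arrival (DOA) estimation with unknown mutual coupling is a basic problem of array processing. For a uniform linear array (ULA) of $M$ sensors, the standard model is a symmetric Toeplitz coupling matrix with $p$ non-zero coefficients. Friedlander and Weiss (1991) gave an alternating algorithm for this model and necessary conditions for uniqueness. The underlying question is how many sources an array can locate while it calibrates itself.

The guarantees known to us need the band. Discarding $p-1$ sensors at each end leaves an effectively uncoupled array, which handles $K\le M-2p+1$ sources (Ye and Liu, 2008; Ye et al., 2009). Rank-reduction methods look for a rank drop in an $(M-K)\times p$ matrix, so they need $K\le M-p$ (Wang et al., 2004). Bazzi et al. (2017) explained a further ambiguity of such methods at large $p$ and proposed an estimator that admits more coefficients. The guarantees of Eldar et al. (2020) concern diagonal gain errors and uncorrelated sources.

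Huang et al. (2011) treated the problem as block-sparse recovery. Each direction contributes a block of $p$ atoms, and a sensing dictionary is designed to offset the coherence between blocks; see also Zhang et al. (2019). When all sensors interact, that is, $p=M$, this coherence is total, since almost every block spans $\mathbb C^M$. The remaining information lies in a fact that the block model discards: all sources share the same coupling coefficients.

We show that this information suffices, given enough snapshots to span the signal subspace. For $p=M\ge7$, the generically identifiable numbers of sources are exactly $2,\dots,M-2$ (Theorem 2). The maximum is only one below that of a calibrated array. For all but at most four of these values of $K$, the parameters follow from linear equations and one eigenvalue problem (Theorem 1). We also find the exact limit when the impedance matrix, rather than the coupling matrix, is Toeplitz (Theorem 3).

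We use the shift invariance behind ESPRIT (Roy and Kailath, 1989) and the displacement structure of Toeplitz matrices (Trench, 1964; Kailath et al., 1979; Heinig and Rost, 1984). The new observation behind the algorithm is that the displacement generators can be read from the data, as the reversal-invariant parts of two computable subspaces.

## ARRAY MODEL AND IDENTIFIABILITY

Let $\mathcal T$ be the $M$-dimensional space of complex matrices $Q=(c_{m-n})_{m,n=0}^{M-1}$ with $c_{-n}=c_n$. Put $a(z)=(1,z,\dots,z^{M-1})^T$. At half-wavelength spacing, the directions $\theta_k$ correspond to distinct nodes $z_k=e^{\mathrm i\omega_k}$, where $\omega_k=\pi\sin\theta_k$. The noise-free snapshots are

$$Y=QA(z)S,\qquad A(z)=[a(z_1)\ \cdots\ a(z_K)],\tag{1}$$

where $Q\in\mathcal T$ is invertible. The sources are non-coherent: $S$ has rank $K$ and is otherwise unknown. Thus the information about $(Q,z)$ is exactly the signal subspace

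$$E=QF,\qquad F=\operatorname{range}A(z).$$

The same is true of the array covariance in white noise, when the source covariance is an unknown positive definite matrix. If $K\ge M$, then $E=\mathbb C^M$ carries no information. We therefore assume $r=M-K\ge1$.

The pair $(Q,z)$ is called *identifiable* if every pair $(Q',z')$ of the same kind with the same $E$ has $z'=z$ up to order and $Q'$ proportional to $Q$. "Almost every" refers to Lebesgue measure. A primed symbol always denotes the object built from $(Q',z')$.

We identify $\mathbb C^n$ with the space $P_n$ of polynomials in $w$ of degree less than $n$, so that $f^Ta(z)=f(z)$. Orthogonal complements refer to the bilinear form $f^Tv$. If $g$ has degree $K$ and roots $z_k$, then

$$F^\perp=gP_r,\qquad N:=E^\perp=Q^{-1}(gP_r).\tag{2}$$

Let $\mathcal R$ be the real space of all $g\in P_{K+1}$ for which $e^{-\mathrm iK\omega/2}g(e^{\mathrm i\omega})$ is real for real $\omega$. It has dimension $K+1$. A polynomial with $K$ simple roots on the unit circle can be scaled to lie in $\mathcal R$. Counting sign changes shows that all nearby members of $\mathcal R$ also have $K$ simple roots on the circle.

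The operator $J$ reverses a vector of any given length. A vector is *symmetric* if $Jv=v$ and *skew* if $Jv=-v$. For $v\in\mathbb C^M$, we write $v^\uparrow$ for $v$ without its last entry and $v^\downarrow$ for $v$ without its first entry. The map $D:P_{M+1}\to\mathbb C^{M-1}$ deletes both end entries.

## CLOSED-FORM SELF-CALIBRATION

### Two planes attached to the coupling matrix

Define

$$R=(c_{m-n})_{1\le m\le M-1,\ 0\le n\le M},\qquad u=(c_1,\dots,c_{M-1})^T,$$

$$U=\operatorname{span}(u,Ju),\qquad V=\ker R.$$

Direct inspection gives $RJ=JR$, $R1=u$ and $Rw^M=Ju$, together with

$$Rf=(Qf)^\downarrow,\qquad R(wf)=(Qf)^\uparrow\qquad(f\in P_M).\tag{3}$$

As polynomials, $(1-zw)a(z)=1-z^Mw^M$. Hence $v_k=Qa(z_k)$ satisfies

$$v_k^\downarrow-z_kv_k^\uparrow=u-z_k^MJu.\tag{4}$$

The space $U$ is a plane unless $Ju=\pm u$, that is, unless $Q$ is circulant or skew-circulant. The next lemma is classical (Heinig and Rost, 1984), and we include its short proof.

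**Lemma 1:** Let $Q\in\mathcal T$ be invertible. Then $V$ is a plane spanned by a symmetric vector and a skew vector. If $Q'\in\mathcal T$ and $R'V=0$, then $Q'$ is a multiple of $Q$.

**Proof:** By (3), $R$ is onto. It commutes with $J$, so it maps symmetric vectors onto symmetric vectors and skew vectors onto skew vectors. In each case the dimension drops by one.

If $R'V=0$, then $R'=GR$ for some matrix $G$. By (3), $H=Q'Q^{-1}$ satisfies $(Hy)^\downarrow=Gy^\downarrow$ and $(Hy)^\uparrow=Gy^\uparrow$ for all $y$. Taking coordinate vectors for $y$ shows that $H$ is Toeplitz and that its first and last columns vanish off the diagonal. So $H$ is scalar. ∎

From the data we can form

$$W=E^\uparrow+E^\downarrow\subset\mathbb C^{M-1},\qquad L=N+wN\subset P_{M+1}.$$

**Lemma 2:** Suppose that $\dim W=K+2$. Then every pair $(Q,z)$ with signal subspace $E$ satisfies

$$W=E^\uparrow\oplus U,\quad \dim E^\uparrow=K,\quad \dim U=2,\quad L=R^{-1}\big(D(gP_{r+1})\big).\tag{5}$$

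In particular, $U\subset W\cap JW$ and $V\subset L\cap JL$.

**Proof:** By (4), $W\subset E^\uparrow+U$. Comparing dimensions gives the first three claims.

A polynomial $h\in P_{M-1}$ annihilates $W$ exactly when $h$ and $wh$ both belong to $N$. Hence $N\cap wN=wW^\perp$ has dimension $r-3$, and $\dim L=r+3$. By (2) and (3), $RL=D(gP_{r+1})$. The preimage of this space under $R$ has dimension at most $r+3$, so it equals $L$. The last assertion follows because $U$ and $V$ are invariant under $J$. ∎

**Lemma 3:** Let $2\le K\le M-3$, and let $Q\in\mathcal T$ be invertible and neither circulant nor skew-circulant. For almost every $z$:

(a) $\dim W=K+2$;

(b) $\dim(W\cap JW)=2$ if $2K\le M-3$;

(c) $\dim(L\cap JL)=2$ if $2K\ge M+3$.

**Proof:** We may assume that the numbers $z_k^M$ are not all equal. Then

$$F+wF=wF+\operatorname{span}(1,w^M)=D^{-1}(F^\uparrow),$$

so $W=RD^{-1}(F^\uparrow)$ by (3). Since $u$ and $Ju$ are independent, $V\cap\ker D=0$. Thus $DV$ is a plane spanned by a symmetric and a skew vector. For every subspace $\mathcal S\subset\mathbb C^{M-1}$,

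$$\mathcal S\cap DV=0\quad\Longrightarrow\quad\dim RD^{-1}(\mathcal S)=\dim\mathcal S+2.\tag{6}$$

We use the following fact. If a polynomial curve spans a vector space, then almost any $K$ of its points are independent modulo a fixed subspace of codimension at least $K$. Indeed, a suitable minor is a non-zero polynomial in $z_1,\dots,z_K$, and it vanishes only on a null subset of the torus.

The curve $b(z)=a(z)^\uparrow$ spans $\mathbb C^{M-1}$, and $K+2\le M-1$. So (6) applies to $\mathcal S=F^\uparrow$, which proves (a).

The curves $b+Jb$ and $b-Jb$ span the symmetric and the skew vectors, respectively. In case (b), both spaces have dimension at least $K+1$. Hence $\mathcal S=F^\uparrow+JF^\uparrow$ has dimension $2K$ and meets $DV$ trivially. By (6), $\dim(W+JW)=2K+2$, which proves (b).

For (c), put $\mathcal S=D(gP_{r+1})$. By (5), $L\cap JL=R^{-1}(\mathcal S\cap J\mathcal S)$. It is therefore enough that $\dim(\mathcal S+J\mathcal S)=2r+2$. This is a Zariski-open condition on $g\in P_{K+1}$. It holds at $g=w$, because $r+1<M-r-1$. So it holds for almost every $z$. ∎

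### The algorithm and its exact recovery condition

Let $\mathbf E$ be any matrix whose columns form a basis of $E$.

1. Form $W$ and $L$.
2. If $2K\le M-3$, find the $K\times K$ matrix $X$ for which the columns of $\mathbf E^\downarrow-\mathbf E^\uparrow X$ lie in $W\cap JW$. Return its eigenvalues as the nodes. Obtain $Q\in\mathcal T$ from the linear conditions $Qa(z_k)\in E$.
3. If $2K\ge M+3$, obtain $Q\in\mathcal T$ from the linear conditions $R(L\cap JL)=0$. Solve $(Q^{-1}\mathbf E)^\downarrow=(Q^{-1}\mathbf E)^\uparrow X$ and return the eigenvalues of $X$ as the nodes.

**Theorem 1:** Let $2\le K\le M-3$ and $|2K-M|\ge3$. Let $Q\in\mathcal T$ be any invertible matrix that is neither circulant nor skew-circulant. For almost every $z$, the pair $(Q,z)$ is identifiable, and the algorithm returns $z$ and a non-zero multiple of $Q$.

**Proof:** Take $z$ as in Lemma 3, with $z_1^{2M}\ne1$. Let $(Q',z')$ be any pair with the same $E$. Lemma 2 applies to both pairs.

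Suppose that $2K\ge M+3$. Then $V'=L\cap JL=V$, and Lemma 1 determines $Q$ up to scale. Hence $F=Q^{-1}E$ is known. Since $A^\downarrow=A^\uparrow\operatorname{diag}(z_k)$ and $A^\uparrow$ has rank $K$, the matrix $X$ is unique and has eigenvalues $z_k$.

Suppose that $2K\le M-3$. Then $U'=W\cap JW=U$, and (5) shows that $X$ exists and is unique. By (4), its eigenvalues are the $z_k$, and its eigenvectors are the coordinate vectors of the $v_k$ in the basis $\mathbf E$. The same holds for the second pair. After reordering, $z'=z$ and $v'_k=\kappa_kv_k$ for some scalars $\kappa_k$.

Write $u'=\alpha u+\beta Ju$ and $t=z_1^M$. Comparing (4) for the two pairs gives

$$\alpha-t\beta=\kappa_1,\qquad \beta-t\alpha=-t\kappa_1.$$

Thus $\beta(1-t^2)=0$, so $\beta=0$ and $\kappa_1=\alpha$. The matrix $Q'-\alpha Q$ is then scalar and annihilates $a(z_1)$, so it is zero. Invertible matrices are dense in the solution space of the conditions $Qa(z_k)\in E$, so that space is $\mathbb CQ$. ∎

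Every step uses a range, a kernel or a linear system of known rank, and the eigenvalues are simple. If these steps are carried out by truncated singular value decompositions and least squares, a small error $\varepsilon$ in $E$ causes an error $O(\varepsilon)$ in the output. The constant depends on $(Q,z)$.

For large $K$, the excluded matrices are true exceptions.

**Proposition 1:** If $M/2<K<M$ and the invertible matrix $Q\in\mathcal T$ is circulant or skew-circulant, then $(Q,z)$ is unidentifiable for almost every $z$.

**Proof:** Such a $Q$ is a multiplication operator modulo $w^M-1$ or $w^M+1$. Take $g\in\mathcal R$ coprime to this modulus. For $g'\in\mathcal R$ near $g$, let $C$ be multiplication by $g'/g$, which is invertible. It is symmetric if $g'/g$ takes equal values at $s$ and $1/s$ for every root $s$ of the modulus. As $g'/g$ is real on the circle, these are at most $M/2<K$ real linear conditions. They have solutions near $g$ that are not proportional to $g$. For these, $Q'=CQ\in\mathcal T$ and $Q'N=g'P_r$, so $(Q',z')$ has the same signal subspace. ∎

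## THE EXACT NUMBER OF IDENTIFIABLE SOURCES

Theorem 1 leaves out the values of $K$ near $M/2$ and the extreme value $K=M-2$. To treat them, we study the holomorphic map

$$\Phi(Q,g)=Q^{-1}(gP_r)$$

into the Grassmannian of $r$-dimensional subspaces. Here $Q\in\mathcal T$ is invertible, $g\in P_{K+1}$ is any non-zero polynomial, and both are taken up to scale.

### The differential

**Lemma 4:** Let $M\ge7$ and $3\le K\le M-2$. The following holds on a non-empty Zariski-open set of pairs $(Q,g)$.

(a) If $r\ge3$, then $d\Phi$ is injective.

(b) If $r=2$, then $\ker d\Phi$ is a line whose $g$-component $\tau$ is non-zero. For fixed $g$, the map $Q\mapsto[\tau]\in\mathbb P^{K-1}$ has complex rank at least 3.

**Proof:** These properties are Zariski-open, so one example of each suffices. A variation $(\dot Q,\dot g)$ lies in the kernel exactly when

$$\Gamma(gh)-\dot gh\in gP_r\quad\text{for all }h\in P_r,\qquad\text{where }\Gamma=\dot QQ^{-1}.\tag{7}$$

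Let $b_n$ be the columns of $Q^{-1}$, and put $x=b_0$ and $\varphi=\dot Qx$. The map $Q\mapsto x$ is locally invertible at $Q=I$. We may therefore take $x_0=1$ and prescribe any small $x_1,\dots,x_{M-1}$. The map $\dot Q\mapsto\varphi$ is then bijective. Subtracting a multiple of $Q$ from $\dot Q$, we normalize $\varphi_0=0$.

By (3), the plane $V$ contains $x$, its reversal $Jx$ in $P_{M+1}$, and each $b_n-wb_{n-1}$. The matrix $Q^{-1}$ is symmetric and commutes with $J$. Comparing end coefficients therefore gives the recursion of Trench (1964),

$$b_n-wb_{n-1}=x_n\,x-x_{M-n}\,Jx.$$

Applying (3) to $\dot Q$ yields

$$\Gamma_{m,0}=\varphi_m,\qquad\Gamma_{m,n}-\Gamma_{m-1,n-1}=x_n\varphi_m-x_{M-n}\varphi_{M-m}\quad(1\le m,n\le M-1).\tag{8}$$

Since $\Gamma$ commutes with $J$, summing along a diagonal gives

$$\Gamma_{0,n}=\Gamma_{M-1,M-1-n}=\varphi_n+\sum_{j=1}^{M-1-n}(x_j\varphi_{n+j}-x_{n+j}\varphi_j).\tag{9}$$

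Take $g=w^k$, normalize $\dot g_k=0$, and put $\mathcal I=\{k,\dots,k+r-1\}$. With $\dot g_j=0$ for $j\notin[0,K]$, condition (7) becomes

$$\Gamma_{m,n}=\dot g_{m-n+k}\qquad(n\in\mathcal I,\ m\notin\mathcal I).\tag{10}$$

*Case (a).* Take $k=2$ if $K-r=2$, and $k=1$ otherwise. Then $1\le k\le K-1$ and $2k\notin\{K-r,K,K+r\}$. Choose $x_1,\dots,x_{M-1}$ of modulus at most $\varepsilon$, with

$$x_{k+1}x_{M-k-2}\ne x_{k+2}x_{M-k-1}.$$

If $1\le m<k$ or $k+r<m\le M-1$, then (8) and (10) give $x_n\varphi_m=x_{M-n}\varphi_{M-m}$ for $n=k+1$ and $n=k+2$. Hence $\varphi_m=\varphi_{M-m}=0$.

If $k<m<k+r$, then (10) gives $\Gamma_{0,m}=\Gamma_{M-1,m-1}=0$. By (9), both $\varphi_m$ and $\varphi_{M-m}$ are $O(\varepsilon\|\varphi\|)$.

By the choice of $k$, the indices $m$ and $M-m$ never both belong to $\{k,k+r\}$. So every coordinate of $\varphi$ is covered, and $\varphi=0$ for small $\varepsilon$. Then $\dot Q=0$, and (10) gives $\dot g=0$.

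*Case (b).* Take $k=1$. Condition (10) consists of the constraints

$$\Gamma_{m,2}=\Gamma_{m-1,1}\ \ (4\le m\le M-1),\qquad\Gamma_{M-1,1}=0,\qquad\Gamma_{0,2}=0,\tag{11}$$

and the assignments $\dot g_0=\Gamma_{0,1}$, $\dot g_2=\Gamma_{3,2}$ and $\dot g_j=\Gamma_{j,1}$ for $3\le j\le M-2$. Choose

$$x=1+\alpha w+\beta w^2+\gamma w^3+\delta w^{M-1}$$

with small non-zero $\alpha,\beta,\gamma,\delta$. As $M\ge7$, we have $x_4=x_5=x_{M-2}=0$. By (8) and (9), the three parts of (11) give in turn

$$\varphi_m=0\ \ (m\ge4),\qquad\varphi_1=0,\qquad\varphi_2+\alpha\varphi_3=0.$$

The kernel is thus a line. Setting $\varphi_3=1$, we find

$$\dot g=(\beta-\alpha^2+\alpha\gamma)+(\beta-\alpha^2)w^2+w^4-\delta w^{M-3}+\alpha\delta w^{M-2}.$$

For fixed $\delta$, the coefficient of $w^4$ is a non-zero constant. The coefficients of $w^{M-2}$, $w^2$ and $1$ have Jacobian determinant $\alpha\delta\ne0$ with respect to $(\alpha,\beta,\gamma)$. So the rank is at least 3. ∎

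### Separation of two fixed sets of directions

**Lemma 5:** Let $2\le K\le M-2$. There is a non-empty Zariski-open set of node tuples with the following property. Suppose that $z$ and $z'$ belong to it, and that for every $Q$ in some non-empty open subset of $\mathcal T$ there is a non-zero $Q'\in\mathcal T$ with $Q'F'\subset QF$. Then $z'=z$ up to order.

**Proof:** *Choice of the open set.* The symmetric and skew polynomials together span $P_K$. A generic one of either kind has $K-1$ simple non-zero roots, as $w^{K-1}\pm1$ shows, and these roots are closed under inversion. Fix a basis $q_1,\dots,q_K$ of $P_K$ consisting of such polynomials, and let $\eta_j$ be the root set of $q_j$. We require:

(i) For each $j$ and all but finitely many $t$, evaluation at any $K$ of the $K+1$ points of $\eta_j\cup\{t,1/t\}$ is injective on $F$.

(ii) The elements $f_j\in F$ that vanish on $\eta_j$, which by (i) are unique up to scale, form a basis of $F$.

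(iii) Each $h_j=f_j/q_j\in P_{r+1}$ is coprime to $Jh_j$, both being regarded as binary forms of degree $r$.

(iv) The $2K$ numbers $z_k^{\pm1}$ are distinct, and the $z_k^M$ are not all equal.

At $g=w^K$, we have $F=(gP_r)^\perp=P_K$, $f_j=q_j$ and $h_j=1$, so (i)–(iii) hold there. It is enough to test the determinants in (i) at one value of $t$. Hence (i)–(iv) hold on a non-empty Zariski-open set.

*A coupling matrix of low rank.* Consider the set of $Q$ for which some $Q'\ne0$ satisfies $\operatorname{rank}[QA(z),Q'A(z')]\le K$. It is Zariski-closed, because $Q'$ ranges over a projective space. By hypothesis it contains an open set, so it is all of $\mathcal T$.

Fix $j$, and fix $t$ as in (i) for both $F$ and $F'$. Put $\Lambda=\eta_j\cup\{t,1/t\}$ and

$$Q=\sum_{s\in\Lambda}a(s)a(1/s)^T\in\mathcal T.$$

By (i), $Q$ is injective on $F$. So some non-zero $Q'=(c'_{m-n})\in\mathcal T$ satisfies

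$$Q'F'\subset QF\subset\operatorname{span}\{a(s):s\in\Lambda\}.\tag{12}$$

*The form of $Q'$.* Let $\psi=\prod_{s\in\Lambda}(w-s)$, which is symmetric or skew of degree $K+1$. Put $d_n=\sum_l\psi_lc'_{n-l}$ for $2-r\le n\le M-1$. By (12), the polynomials

$$y_i=Q'(w^i\psi)=\sum_{n=0}^{M-1}d_{n-i}w^n\qquad(0\le i\le r-2)$$

vanish at every $z'_k$. For $1\le i\le r-2$, so does $y_i-wy_{i-1}=d_{-i}-d_{M-i}w^M$. By (iv), this forces $d_n=0$ outside $0\le n\le K+1$.

The symmetry of $c'$ gives $d_{K+1-n}=\pm d_n$, with one fixed sign. So $y_0$ also vanishes at every $1/z'_k$. As $2K>K+1$, we get $y_0=0$. Thus the whole sequence $c'$ satisfies the recurrence defined by $\psi$, and

$$Q'=\sum_{s\in\Lambda}\gamma_s\,a(s)a(1/s)^T,\qquad\gamma_s=\gamma_{1/s}.$$

*Comparison of $F$ and $F'$.* Now (12) says that for each $f'\in F'$ there is $f\in F$ with $f(s)=\gamma_sf'(s)$ on $\Lambda$. By (i), the restrictions of $F$ and $F'$ to $\Lambda$ are hyperplanes whose normal vectors $\lambda,\lambda'$ have no zero entry. The non-zero vector $(\lambda_s\gamma_s)$ must be proportional to $\lambda'$, so no $\gamma_s$ vanishes.

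For $f'=f'_j$, the corresponding $f$ is therefore a non-zero multiple of $f_j$. Since $\gamma_t=\gamma_{1/t}$,

$$f_j(t)f'_j(1/t)=f_j(1/t)f'_j(t).$$

This holds for all but finitely many $t$, so $h_j\cdot Jh'_j=h'_j\cdot Jh_j$. By (iii), $h'_j$ is proportional to $h_j$. By (ii), $F'=F$, and the nodes agree. ∎

### Global uniqueness

**Theorem 2:** Let $M\ge7$. If $2\le K\le M-2$, almost every pair $(Q,z)$ is identifiable. If $K=1$ or $K=M-1$, then for almost every $(Q,z)$, every $z'$ sufficiently near $z$ gives the same signal subspace with some invertible $Q'\in\mathcal T$.

**Proof:** The case $K=2$ follows from Theorem 1. Let $3\le K\le M-2$.

*Step 1: regular points.* Near a polynomial with simple non-zero roots, the complex variables $\omega\in\mathbb C^K$ are holomorphic coordinates for $g$ up to scale. The physical parameters are those with real $\omega$. If $r=2$, we express $\tau$ in these coordinates.

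Call a physical pair *regular* if it lies in the open sets of Lemmas 4 and 5 and, when $r=2$, the vectors $\tau$ and $\bar\tau$ are independent. A non-constant holomorphic map cannot take all its values in real projective space. So the regular pairs form a dense open set. At such a pair, $d\Phi$ is injective on physical variations, because for $r=2$ no non-zero multiple of $\tau$ is real.

*Step 2: a smooth family of competitors.* The unidentifiable pairs form a semialgebraic set. Suppose that it has positive measure, so that it contains an open set. A semialgebraic family of non-empty sets has a semialgebraic selection, and a semialgebraic map is smooth on a dense open set (Bochnak et al., 1998; van den Dries, 1998). Hence, on some open set of regular pairs, there is a smooth map

$$\sigma(Q,\omega)=(Q',\omega'),\qquad\Phi\circ\sigma=\Phi,$$

whose value is never equivalent to its argument. Since $d\Phi=d\Phi\circ d\sigma$ is injective on physical variations, $\sigma$ is a local diffeomorphism. After shrinking its domain, its values are regular too.

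*Step 3: $\omega'$ does not depend on $Q$.* Fix $\omega$ and let $Q$ vary in a small ball. The map $\Phi\circ\sigma$ is holomorphic in $Q$, so

$$d\Phi\circ\bar\partial\sigma=0.\tag{13}$$

If $r\ge3$, Lemma 4(a) gives $\bar\partial\sigma=0$. Then $\omega'$ is holomorphic and real, hence constant.

If $r=2$, then (13) gives $\bar\partial\omega'=\tau\bar\ell$. Here $\tau$ is evaluated at $\sigma(Q,\omega)$, and $\ell$ is a scalar $(1,0)$-form. As $\omega'$ is real,

$$d\omega'=\tau\bar\ell+\bar\tau\ell.$$

Suppose that $\ell\ne0$ at some point. Nearby, $\omega'$ has constant real rank 2. Its image is a surface whose tangent plane is spanned by $\operatorname{Re}\tau$ and $\operatorname{Im}\tau$. Along a level set $\mathcal H$ of $\omega'$, this plane is fixed, so $[\tau]$ stays in one complex projective line.

The submanifold $\sigma(\mathcal H)$ has real codimension 2 in the slice where $\omega'$ is fixed and $Q'$ varies. At its points, the map $Q'\mapsto[\tau]$ therefore has real rank at most $2+2=4$. Lemma 4(b) says that this rank is at least 6. So $\ell=0$ everywhere, and $\omega'$ is again constant.

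*Step 4: conclusion.* Lemma 5 now gives $z'=z$ up to order. By (2), $Q'Q^{-1}$ preserves $gP_r$, so $(\dot Q,\dot g)=(Q',0)$ satisfies (7). By Lemma 4, $Q'$ is proportional to $Q$. This contradicts the choice of $\sigma$ and proves the first assertion.

*Step 5: the remaining values of $K$.* The map $Q'\mapsto Q'y$ from $\mathcal T$ to $\mathbb C^M$ is bijective at $y=(1,0,\dots,0)^T$, hence on a Zariski-open set of vectors $y$.

For $K=1$, this set contains $a(z)$ for all but finitely many $z$. We solve $Q'a(z')=Qa(z)$.

For $K=M-1$, it contains $y=Q^{-1}g$ for almost every $(Q,z)$, as the example $Q=I$, $g=1$ shows. We solve $Q'y=g'$ and use (2).

In both cases $Q'\to Q$ as $z'\to z$, so $Q'$ is invertible for $z'$ near $z$. ∎

Comparing differentials at two preimages is a familiar device in tensor identifiability (Chiantini and Ottaviani, 2012). Step 3 adds the fact that directions are real while coupling coefficients are complex. This fact is essential at $K=M-2$, where Lemma 4(b) shows that complex nodes would leave a curve of solutions.

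## COUPLING THROUGH A TOEPLITZ IMPEDANCE MATRIX

In the circuit model of Gupta and Ksienski (1983), the coupling matrix is proportional to the inverse of the loaded impedance matrix. For identical, equally spaced elements with pairwise impedances, it is the latter that is symmetric Toeplitz. We therefore replace $Q$ in (1) by $Z^{-1}$, where $Z=(c_{m-n})\in\mathcal T$ is invertible, and define identifiability within this model. Put

$$H=(c_{m-n}-c_{m+n})_{1\le m\le r-1,\ 1\le n\le K}.$$

**Theorem 3:** Let $2\le K\le M-1$, and let $Z\in\mathcal T$ be invertible. For almost every $z$, the pair $(Z,z)$ is identifiable if and only if $H$ has no non-zero real null vector. For almost every $Z$, this holds if and only if $3K\le2M-2$.

**Proof:** Build $R$ and $V$ from $Z$, and scale $g$ into $\mathcal R$. For almost every $z$, the numbers $z_k^{\pm1}$ are distinct. Also $V\cap gP_{r+1}=0$, because no non-zero member of a fixed plane of polynomials vanishes at two generic points.

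*The data determine one sequence.* Here $N=Z(gP_r)$. It is spanned by the $r$ windows $(d_{n-i})_{n=0}^{M-1}$, $0\le i<r$, of the sequence $d=g*c$ given by

$$d_n=\sum_lg_lc_{n-l}\qquad(1-r\le n\le M-1).$$

Suppose that all windows of another sequence lie in $N$, and write them as $Z(gh_i)$ with $h_i\in P_r$. Consecutive windows overlap, so (3) gives $g(h_{i+1}-wh_i)\in V$. Hence $h_i=w^ih_0$, and $h_0$ is constant. Thus $N$ determines $d$ up to scale. After rescaling, the competitors are exactly the admissible pairs with $g'\in\mathcal R$ and $g'*c'=d$.

*Linear conditions on $g'$.* If $g'*c'=d$ with $c'$ even, then the sequence $e_m=\sum_lg'_ld_{m+l}$ satisfies

$$e_m=e_{-m}\qquad(1\le m\le r-1).\tag{14}$$

Write $\rho(w)=g'(w)g(1/w)=\sum_{|n|\le K}\rho_nw^n$. This function is real on the circle, so $\rho_{-n}=\bar\rho_n$. Since $e_m=\sum_n\rho_nc_{m+n}$, condition (14) is equivalent to

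$$H\xi=0,\qquad\xi=(\operatorname{Im}\rho_1,\dots,\operatorname{Im}\rho_K)^T.$$

If $\xi=0$, then $\rho(w)=\rho(1/w)$. Evaluating at $z_k$ gives $g'(z_k)=0$. So the real linear map $g'\mapsto\xi$ has kernel $\mathbb Rg$, and it maps $\mathcal R$ onto $\mathbb R^K$.

The map $c'\mapsto g*c'$ is injective on even sequences. Indeed, an element of its kernel is a combination of the sequences $z_k^{-n}$, and by evenness also of the sequences $z_k^n$. These $2K$ sequences are independent on $|n|\le M-1$.

*The criterion.* If $H$ has no non-zero real null vector, it follows that $g'$ is proportional to $g$ and $Z'$ to $Z$.

Otherwise, (14) has solutions $g'\in\mathcal R$ arbitrarily near $g$ and not proportional to it. For such $g'$, the map $c'\mapsto g'*c'$ is still injective on even sequences, so its image has dimension $M$. The $r-1$ conditions (14) on $d\in\mathbb C^{M+r-1}$ are independent, since the highest entry involved in the $m$-th is $d_{m+K}$. They therefore describe this image exactly. Hence $d=g'*c'$ for an even $c'$ near $c$. The matrix $Z'$ is invertible, and the pair is unidentifiable.

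*The generic rank.* The condition $H\xi=0$ consists of $2(r-1)$ real equations, so $K\le2(r-1)$ is necessary. Suppose that this inequality holds. Take $c_0=1$, $c_{\pm(r-1)}=\mathrm i$, and all other coefficients zero. The real part of $H\xi=0$ forces $\xi_n=0$ for $n\le r-1$. The imaginary part then forces $\xi_n=0$ for $n\le2r-2$. So the real system has rank $K$ for almost every $Z$. Finally, $K\le2(r-1)$ is the same as $3K\le2M-2$. ∎

The proof is also an algorithm. One solves linear equations for $d$, solves (14) for $g\in\mathcal R$, finds the roots of $g$, and solves $g*c=d$.

## Conclusions

With non-coherent sources, a ULA generically needs no band assumption to calibrate its own symmetric Toeplitz coupling. Consider the 15-element array of Huang et al. (2011). With $p=8$, the bound for discarding end sensors allows no source, and the rank-reduction bound allows at most 7. With $p=15$, neither allows any. Theorem 2 shows that every number of sources from 2 to 13 is then generically identifiable. Theorem 1 recovers 2 to 6 and 9 to 12 sources in closed form. In the impedance model, the exact maximum is 9.

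We have not given a closed-form algorithm in the Toeplitz coupling model for $|2K-M|\le2$ or $K=M-2$, nor explicit noise constants. Coherent sources, which include the single-snapshot experiment of Huang et al. (2011), are outside our theorems.
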